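# Exact second-order variance and sharp limit theorems for the Lagrange estimator of a distribution function with Tchebychev-Gauss points

Claude

*Autonomous unpublished manuscript*

We study the estimator of a distribution function $F$ on $(-1,1)$ that interpolates the empirical distribution function of $n$ observations at $m$ Tchebychev-Gauss points. For $F$ of class $C^2$, the known variance remainder $O(n^{-1}m^{-1/2})$ is reduced to $O(n^{-1}m^{-2}\log m)$, which is the optimal uniform rate. When $F''$ is Hölder continuous, the second-order term is computed on the whole closed interval. For every $F$ of class $C^2$, interpolation lowers the integrated variance by $(1+o(1))/(4nm^2)$, a quantity whose leading term does not depend on $F$. For every continuous $F$ and every sequence $m\to\infty$, the estimator is uniformly consistent and, once centered at its mean, satisfies Donsker's theorem. Finally, we give a necessary and sufficient condition on such a sequence for the Chung-Smirnov property to hold throughout a Hölder class.

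AMS 2000 subject classifications: Primary 62G05, 62G20; secondary 41A05, 60F15.

Keywords and phrases: Distribution estimator, Lagrange polynomials, Tchebychev-Gauss points, Second-order variance, Chung-Smirnov property.

## 1. INTRODUCTION

Smoothing the empirical distribution function usually leaves its first-order behaviour unchanged, so smooth estimators have to be compared through second-order terms. Let $X_1,X_2,\ldots$ be independent and identically distributed random variables with distribution function $F$, and let $\widehat F_n$ be the empirical distribution function of the first $n$ of them. Nadaraya [20] considered the kernel estimator

$$\tilde F_n(x)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{x-X_i}{b_n}\Big),\tag{1}$$

where $\mathcal K$ is an integrated kernel and $b_n$ is a bandwidth. Its second-order variance was studied by Azzalini [1], and its Chung-Smirnov property by Winter [24]. For data in $[0,1]$, Babu et al. [2] considered the Bernstein estimator

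$$\overline F_{n,\nu}(x)=\sum_{k=0}^\nu\widehat F_n(k/\nu)\binom\nu kx^k(1-x)^{\nu-k},\tag{2}$$

for which the corresponding results are due to Leblanc [17, 18].

For data in $[-1,1]$, Helali and Slaoui [14] proposed

$$\widetilde F_{n,m}(x)=\sum_{k=1}^m\widehat F_n(x_k)\mathcal L_k(x),\tag{3}$$

where $x_k=\cos((2k-1)\pi/2m)$ and the $\mathcal L_k$ are the Lagrange polynomials of these points. For $F$ of class $C^2$, their main result states a bias expansion of order $m^{-2}$ and

$$Var(\widetilde F_{n,m}(x))=n^{-1}F(x)(1-F(x))+O(n^{-1}m^{-1/2}).\tag{4}$$

They also state uniform consistency and pointwise normality for such $F$, and the Chung-Smirnov property when $F$ is Lipschitz of order $\alpha$ and $m/n^{1/\alpha}\to\infty$. The recent extension to random effects by Chebli et al. [5, Proposition 6] keeps the remainder in (4), and we know of no sharper one. That remainder does not tell whether (3) improves on $\widehat F_n$.

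In this paper, we answer this question. For $F$ of class $C^2$, we replace $m^{-1/2}$ in (4) by the optimal uniform rate $m^{-2}\log m$, and we find the exact gain in integrated variance. If $F''$ is Hölder continuous, we also find the exact pointwise term. We then extend the limit theorems to all continuous $F$, and determine the exact range of $m$ on each Hölder class. The bias expansion of [14] turns out to be incorrect, and the proofs of the limit theorems there treat the $\mathcal L_k$ as nonnegative. We therefore use no result of [14].

Our starting point is the interpolant of a step function. This device is classical: see Krylov [15] for convergence under bounded variation, Xiang [25] for rates, and Campiti et al. [4] for the behaviour at a jump. To avoid the Lebesgue constant we use the harmonic variation of Waterman [23], a type of variation applied to interpolation by Kvernadze [16]. This step is close in spirit to the work of Dudley [10] on the $p$-variation of empirical processes. Giné and Nickl [13] proved limit theorems of the same type for wavelet estimators.

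Section 2 fixes the notations and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. ASSUMPTIONS AND NOTATIONS

Throughout, the $X_i$ take their values in $(-1,1)$, $m\ge3$, and $\|\cdot\|$ is the supremum norm on $[-1,1]$.

**Definition 2.1.** Write $s>0$ as $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. We say that $g\in\mathcal H^s$ if $g\in C^r[-1,1]$ and, for some $c$,

$$|g^{(r)}(x)-g^{(r)}(y)|\le c|x-y|^\alpha,\qquad x,y\in[-1,1].$$

We denote by $\|g\|_s$ the sum of $\max_{i\le r}\|g^{(i)}\|$ and the least such $c$.

The assumption of [14], which implies $F\in\mathcal H^2$, is

$(\mathcal A_1)$ $F\in C^2[-1,1]$.

We always write $x=\cos\theta$ with $\theta\in[0,\pi]$, and we use the following notations:

- $\theta_k=(2k-1)\pi/2m$, $x_k=\cos\theta_k$ and $T_m(x)=\cos m\theta$;
- $\mathcal I_mg=\sum_kg(x_k)\mathcal L_k$ and $A_m=\mathcal I_mF=\mathbb E\widetilde F_{n,m}$;
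- $\sigma^2=F(1-F)$ and $u_n=(2n/\log\log n)^{1/2}$;
- $\rho_s(m)=m^{-s}$ if $0<s<1$, and $\rho_s(m)=m^{-s}\log m$ if $s\ge1$;
- $\ell_m(x)=\frac\pi m\sum_{k=1}^m\cot\frac{\theta+\theta_k}2$;
- $MISE(\widehat F)=\mathbb E\int_{-1}^1(\widehat F-F)^2dx$ for an estimator $\widehat F$.

Comparison with integrals shows that $\|\ell_m\|=O(\log m)$, that $\ell_m(\pm1)=\pm2\log m+O(1)$, and that $\ell_m(x)\to\log\frac{1+x}{1-x}$ for $|x|<1$.

For $g\in\mathcal H^s$ with $s>2$, we put $q_g(x)=\big((1-x^2)g'(x)\big)'$ and

$$V_mg(x)=\frac\pi2q_g(x)\sin(2m\theta)+T_m(x)^2\left(q_g(x)\ell_m(x)-\int_{-1}^1\frac{q_g(t)-q_g(x)}{t-x}\,dt\right).\tag{5}$$

## 3. MAIN RESULTS

We begin with the bias and the variance. In Propositions 3.1 and 3.2, the $O$ and $o$ terms refer to $m\to\infty$. They may depend on $F$, but not on $n$.

**Proposition 3.1 (Bias and variance of $\widetilde F_{n,m}$).** *Let $s>0$.*

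*i) If $F\in\mathcal H^s$, then, uniformly in $x\in[-1,1]$,*

$$Bias(\widetilde F_{n,m}(x))=O(\rho_s(m)),\tag{6}$$

$$n\,Var(\widetilde F_{n,m}(x))=\sigma^2(x)+O(\rho_{\min(s,2)}(m)).\tag{7}$$

*ii) If $F\in\mathcal H^s$ and $2<s\le3$, then, uniformly in $x\in[-1,1]$,*

$$n\,Var(\widetilde F_{n,m}(x))=\sigma^2(x)-\frac{V_mF(x)}{4m^2}+O(m^{-s}\log m).\tag{8}$$

*iii) For every $s$, each of the uniform bounds (6) and (7) fails for some $F\in\mathcal H^s$ if $O$ is replaced by $o$. Moreover, $m^2Bias(\widetilde F_{n,m}(0))$ is unbounded for some $F$ satisfying $(\mathcal A_1)$.*

For $s\ge1$, (6) is the classical interpolation bound. We include it because it has to replace formula (4) of [14]. For the uniform law, that formula gives the bias $\pi T_m(x)/(4m^2)+o(m^{-2})$, whereas the bias is zero because $\mathcal I_m$ reproduces linear functions. By iii), even the order $O(m^{-2})$ can fail under $(\mathcal A_1)$.

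Under $(\mathcal A_1)$, (7) improves (4) by the factor $m^{3/2}/\log m$. It also shows that the variance has no term of order $1/(nm)$, although the nodes are about $1/m$ apart. In contrast, at an interior point of positive density, the estimators (1) and (2) reduce the variance by amounts of order $b_n/n$ and $\nu^{-1/2}/n$ (see [1, 18]).

The coefficient $V_mF(x)$ oscillates with $m$ and depends on the whole of $F$. After integration in $x$, both features disappear.

**Proposition 3.2 (Integrated variance and MISE of $\widetilde F_{n,m}$).**

*i) For every distribution on $(-1,1)$, continuous or not,*

$$n\int_{-1}^1Var(\widetilde F_{n,m}(x))\,dx=\int_{-1}^1A_m(1-A_m)\,dx-\frac{1+o(1)}{4m^2}.\tag{9}$$

*ii) Under $(\mathcal A_1)$, one may replace $A_m(1-A_m)$ by $\sigma^2$ in (9), and*

$$MISE(\widetilde F_{n,m})=MISE(\widehat F_n)-\frac{1+o(1)}{4nm^2}+\int_{-1}^1(A_m-F)^2dx.\tag{10}$$

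*The last integral is $o(m^{-4})$. It is $O(m^{-2s})$ if $F\in\mathcal H^s$.*

These two propositions have the following consequences.

- Under $(\mathcal A_1)$, if $\liminf m/\sqrt n>0$, then $4nm^2\{MISE(\widehat F_n)-MISE(\widetilde F_{n,m})\}\to1$. Thus (3) eventually has a smaller MISE than $\widehat F_n$.
- If $F\in\mathcal H^s$ with $s>2$, and $m\sim an^{1/(2s-2)}$ with $a$ large enough, the gain in MISE has exact order $n^{-s/(s-1)}$. For $s>4$, this exceeds the usual order $n^{-4/3}$ of the gains of (1) and (2).
- Under $(\mathcal A_1)$, take $\nu=m=n$ and rescale (2) to $[-1,1]$. At an interior point of positive density, (2) gains order $n^{-3/2}$ in mean squared error [18], while (3) gains at most $O(n^{-3}\log n)$. For this choice, the ordering announced in [14] is reversed.

The next result needs no smoothness, and no factor $\log m$ appears in it.

**Proposition 3.3 (Uniform convergence of $\widetilde F_{n,m}$).**

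*i) There is an absolute constant $C$ such that, for all $F$, $n\ge1$ and $y\ge0$,*

$$\mathbb P\Big(\sqrt n\sup_{m\ge3}\|\widetilde F_{n,m}-A_m\|>C(1+y)\Big)\le e^{-y^2}.\tag{11}$$

*ii) Let $F$ be continuous and $M_n\to\infty$. Then $\sup_{m\ge M_n}\|\widetilde F_{n,m}-F\|\to0$ a.s. Moreover, $\Delta_n=\sup_{m\ge M_n}\|(\widetilde F_{n,m}-A_m)-(\widehat F_n-F)\|$ satisfies*

$$\sqrt n\,\Delta_n\to0\ \text{ in probability},\qquad u_n\Delta_n\to0\ \text{ a.s.}\tag{12}$$

Because of the supremum, ii) covers any data-driven order that is at least $M_n$.

Recall that the Chung-Smirnov property for (3) is the statement

$$\limsup_{n\to\infty}u_n\|\widetilde F_{n,m}-F\|\le1\quad\text{a.s.}\tag{13}$$

**Proposition 3.4 (Chung-Smirnov property for $\widetilde F_{n,m}$).** *Let $m=m_n\to\infty$ be deterministic.*

*i) If $F$ is continuous, then $\limsup_nu_n\|\widetilde F_{n,m}-A_m\|=1$ a.s.*

*ii) Let $s>0$. Property (13) holds for every $F\in\mathcal H^s$ if and only if $u_n\rho_s(m_n)\to0$. It then holds with equality.*

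For Lipschitz functions of order $\alpha<1$, the exact condition is therefore $m/(n/\log\log n)^{1/(2\alpha)}\to\infty$. This threshold is below the square root of the one required in [14].

Our last result extends pointwise normality to the whole process. We denote by $\mathbb B$ a standard Brownian bridge.

**Proposition 3.5 (Asymptotic normality of $\widetilde F_{n,m}$).** *Let $F$ be continuous and let $m=m_n\to\infty$ be deterministic. Then*

$$\sqrt n(\widetilde F_{n,m}-A_m)\xrightarrow{\mathcal L}\mathbb B\circ F\quad\text{in }C[-1,1].$$

*The same convergence holds with $F$ in place of $A_m$ if and only if $\sqrt n\|A_m-F\|\to0$. This is the case for every $F\in\mathcal H^s$ if and only if $\sqrt n\rho_s(m_n)\to0$.*

## 4. EXAMPLES

The values below come from the formulas, not from simulation.

### 4.1 The uniform distribution

Here the estimator is unbiased, $q_F(x)=-x$, and

$$V_mF(x)=-\frac\pi2x\sin(2m\theta)+T_m(x)^2(2-x\ell_m(x)).$$

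At the endpoints, (8) gives $Var(\widetilde F_{n,m}(\pm1))\sim n^{-1}m^{-2}\log m$. At $x=1/2$, the limit of $V_mF$ depends on the residue of $m$ modulo 3.

| $m \bmod 3$ | 0 | 1 | 2 |
|---|---|---|---|
| $\lim V_mF(1/2)$, rounded | $1.45$ | $-0.32$ | $1.04$ |

At this point, (3) is therefore better than $\widehat F_n$ for infinitely many $m$, and worse for infinitely many $m$.

### 4.2 The beta distribution

For $\mathcal B(2,2)$ rescaled to $[-1,1]$, the density is $3(1-x^2)/4$ and

$$V_mF(x)=3(x^3-x)\Big(\frac\pi2\sin(2m\theta)+T_m(x)^2\ell_m(x)\Big)+(4-6x^2)T_m(x)^2.$$

The estimator is unbiased for $m\ge4$. By (10), every sufficiently large fixed $m$ gives a smaller MISE than $\widehat F_n$ for all $n$.

## 5. CONCLUSION

Under $(\mathcal A_1)$, the variance of the Lagrange estimator differs from that of $\widehat F_n$ by $O(n^{-1}m^{-2}\log m)$. The difference can have either sign at a point, but the integrated gain is always asymptotic to $1/(4nm^2)$. For continuous $F$ and $m\to\infty$, the random part of the estimator is uniformly equivalent to that of $\widehat F_n$. The restrictions on $m$ in the limit theorems come from the bias alone.

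## APPENDIX A. PROOFS

Let $E_m(g)$ be the error of best uniform approximation of $g$ by polynomials of degree less than $m$. We use the following classical facts.

- **(F1)** $\|\sum_k|\mathcal L_k|\|\le C\log m$ and $\|\mathcal L_k\|\le2$. Also, $\int_0^\pi P(\cos\theta)d\theta=\frac\pi m\sum_kP(x_k)$ for polynomials of degree less than $2m$ (see [21]).
- **(F2)** $E_m(g)\le C_s\|g\|_sm^{-s}$, and $E_m(g)=o(m^{-2})$ for $g\in C^2$ (Jackson's theorems, see [6]). With (F1), this gives $\|\mathcal I_mg-g\|\le C_s\|g\|_sm^{-s}\log m$.
- **(F3)** $\int_{-1}^1(\mathcal I_mg-g)^2dx\le4\pi E_m(g)^2$ for continuous $g$ (Erdős and Turán [11]).
- **(F4)** For $0<s<1$, $m^sE_m(|t|^s)$ has a positive limit (Bernstein [3]).
- **(F5)** Let $\mathbb G_n=\sqrt n(\widehat F_n-F)$, with $F$ continuous. Then $\mathbb G_n$ converges in law to $\mathbb B\circ F$ for the uniform norm [9]. Almost surely, $(\mathbb G_n/\sqrt{\log\log n})$ is relatively compact for this norm, with continuous limit points [12], and $\limsup u_n\|\widehat F_n-F\|=1$ [7, 22].
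- **(F6)** For any $F$ and any countable class $\mathcal U$ of Borel sets with Vapnik-Chervonenkis dimension $v\ge1$, $\mathbb E\sup_{U\in\mathcal U}|\mathbb G_n(U)|\le C\sqrt v$. Here $\mathbb G_n$ is viewed as a signed measure (see [8, Chapters 3 and 4]).
- **(F7)** If $Y$ is a function of $n$ independent variables, and changing one of them changes $Y$ by at most $c$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2nc^2/8}$ (see [19]).

Put $h=\pi/m$, $\tau_j=jh$, $x_0=1$ and $x_{m+1}=-1$. The cells $\Gamma_j=(x_{j+1},x_j]$, $0\le j\le m$, partition $(-1,1]$, and $|\arccos t-\tau_j|\le h/2$ on $\Gamma_j$. With

$$w_k=\frac1{T_m'(x_k)}=\frac{(-1)^{k-1}\sin\theta_k}m,\qquad\psi(u)=\frac{\sin u}{\cos\theta-\cos u}=\frac12\Big(\cot\frac{u-\theta}2+\cot\frac{u+\theta}2\Big),$$

we have

$$\mathcal L_k(x)=\frac{w_kT_m(x)}{x-x_k}=\frac{(-1)^{k-1}}mT_m(x)\psi(\theta_k).\tag{14}$$

Define

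$$K_m(x,t)=\sum_k\mathbb 1_{\{t\le x_k\}}\mathcal L_k(x),\qquad R_m(x,t)=K_m(x,t)-\mathbb 1_{\{t\le x\}}.$$

For $t\in\Gamma_j$, $K_m(x,t)$ equals $Q_j(x)=\sum_{k\le j}\mathcal L_k(x)$. For $g$ right-continuous and of bounded variation,

$$\mathcal I_mg(x)-g(x)=\int R_m(x,t)\,dg(t),\tag{15}$$

where Stieltjes integrals are over $(-1,1]$.

Let $\varepsilon(t)=1$ for $t>x$ and $\varepsilon(t)=-1$ for $t\le x$. Then $K_m(1-K_m)=\varepsilon R_m-R_m^2$. Since $\sum_k\mathcal L_k=1$,

$$D_mg(x):=\sum_{k<l}(g(x_k)-g(x_l))\mathcal L_k(x)\mathcal L_l(x)=\int K_m(1-K_m)\,dg=\int(\varepsilon R_m-R_m^2)\,dg.\tag{16}$$

As $\widetilde F_{n,m}(x)$ is the average of the $K_m(x,X_i)$, we obtain

$$n\,Var(\widetilde F_{n,m}(x))=A_m(x)(1-A_m(x))-D_mF(x).\tag{17}$$

The propositions rest on four lemmas. The constants in the first three are absolute.

**Lemma A.1.** *Let $t\in\Gamma_j$ and $d=|\theta-\tau_j|$. Then*

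$$|R_m(x,t)|\le\frac C{1+md},\tag{18}$$

*and the same bound holds with $|\theta-\arccos t|$ or $|x-t|$ in place of $d$. If $d\ge h$, then*

$$\Big|R_m(x,t)-\frac{(-1)^{j-1}}{2m}T_m(x)\psi(\tau_j)\Big|\le\frac C{(md)^3}\min\Big(1,\frac{\tau_j}d\Big).\tag{19}$$

**Lemma A.2.** *If $P$ is a polynomial of degree at most 2, then*

$$\|D_mP-V_mP/(4m^2)\|\le C\|P\|m^{-4}\log m.$$

**Lemma A.3.** *Let $\gamma_{m,j}=\int_{-1}^1Q_j(1-Q_j)dx$ and $J=\min(j,m-j)$. Then $\gamma_{m,j}=0$ if $J=0$, and otherwise*

$$|4m^2\gamma_{m,j}-1|\le C\log(2J)/J.$$

The last lemma is a form of the classical condensation of singularities. Fix $s\ge1$ and a $C^\infty$ function $\chi$ supported in $(-1/2,1/2)$, with $\chi(0)=1$. Put

$$g_m(t)=m^{-s}\sum_{k:\ 2/m\le x_k\le m^{-1/2}}(-1)^k\chi(m(t-x_k)),\qquad y_m=\cos\tau_{\lceil m/2\rceil}.$$

Note that $y_m=0$ for even $m$.

**Lemma A.4.** *We have $g_m(y_m)=0$ and $|\mathcal I_mg_m(y_m)|\sim\rho_s(m)/(2\pi)$. Moreover, let $B>0$, let $\mathcal M$ be an infinite set of orders, and let $\lambda_m$ be linear functionals on $C[-1,1]$. There is a distribution function $F\in\mathcal H^s$ with $F(0)=1/2$ such that $|\lambda_m(F)|\ge B|\lambda_m(g_m)|$ for infinitely many $m\in\mathcal M$.*

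*Proof of Lemma A.1.* For $u\in[0,\pi]$, both $u-\theta$ and $u+\theta$ are at distance at least $|u-\theta|$ from $2\pi\mathbb Z$. Hence

$$|\psi^{(i)}(u)|\le C|u-\theta|^{-i-1},\qquad0\le i\le5.\tag{20}$$

Put $\mu=\min(1,\tau_j/d)$ and $\Psi=\psi-h^2\psi''/8$.

Suppose first that $\tau_j\le\theta-h$. Then $t>x$ and $R_m(x,t)=Q_j(x)$. The even derivatives of $\psi$ vanish at $0$. So (20) and the mean value theorem give $|\psi^{(i)}(u)|\le C\mu(\theta-u)^{-i-1}$ for $i=2,4$ and $0\le u\le\tau_j$. By Taylor's formula, for $k\le j$,

$$\psi(\theta_k)=\tfrac12\big(\Psi(\tau_{k-1})+\Psi(\tau_k)\big)+O\big(\mu h^4(\theta-\tau_k)^{-5}\big).$$

The alternating sum telescopes, and $\Psi(0)=0$. Thus

$$\sum_{k\le j}(-1)^{k-1}\psi(\theta_k)=\frac{(-1)^{j-1}}2\Psi(\tau_j)+O(\mu h^3d^{-4})=\frac{(-1)^{j-1}}2\psi(\tau_j)+O(\mu h^2d^{-3}).$$

Together with (14), this gives (19).

If $\tau_j\ge\theta+h$, then $\mu=1$ and $R_m(x,t)=-\sum_{k>j}\mathcal L_k(x)$. The same telescoping over $k>j$, with (20) and $\Psi(\pi)=0$, again gives (19).

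For $d\ge h$, (18) follows from (19) and (20). For $d<h$, it suffices to bound $Q_j(x)$. If $j\le1$, (F1) does so. If $j\ge2$, then $\tau_{j-2}\le\theta-h$, so $Q_{j-2}(x)$ is bounded by the first case, and $|Q_j-Q_{j-2}|\le4$. The variants of (18) follow from $|x-t|\le|\theta-\arccos t|\le d+h/2$. □

*Proof of Lemma A.2.* By continuity, we may assume that $|x|<1$ and that $x$ is not a node. By (14),

$$(x_k-x_l)\mathcal L_k\mathcal L_l=T_m(w_l\mathcal L_k-w_k\mathcal L_l).$$

Writing $P[a,b]$ for a divided difference, we get

$$D_mP=T_m\sum_kc_k\mathcal L_k,\qquad c_k=\Big(\sum_{l>k}-\sum_{l<k}\Big)w_lP[x_k,x_l].$$

For $i=1,2$, the identity $2\cos(ih/2)\sin(i\theta_l)=\sin(i\tau_l)+\sin(i\tau_{l-1})$ gives, by telescoping,

$$\Big(\sum_{l>k}-\sum_{l<k}\Big)(-1)^{l-1}\sin(i\theta_l)=(-1)^k\cos(i\theta_k)\tan(ih/2).$$

For $P(t)=t$ and $P(t)=t^2$, we therefore have, respectively,

$$c_k=\frac{(-1)^k}mx_k\tan\frac h2,\qquad c_k=\frac{(-1)^k}m\Big(x_k^2\tan\frac h2+\frac{2x_k^2-1}2\tan h\Big).$$

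In these two cases, $q_P(t)=-2t$ and $q_P(t)=2-6t^2$. By linearity, every $P$ satisfies

$$c_k=(-1)^{k-1}\frac\pi{4m^2}q_P(x_k)+O(\|P\|m^{-4}).$$

Hence, by (F1),

$$D_mP(x)=\frac{\pi T_m(x)}{4m^2}\sum_k(-1)^{k-1}q_P(x_k)\mathcal L_k(x)+O(\|P\|m^{-4}\log m).\tag{21}$$

By (14), the sum in (21) equals

$$q_P(x)\frac{T_m(x)}m\sum_k\frac{\sin\theta_k}{x-x_k}-\frac{T_m(x)}m\sum_kq_P[x,x_k]\sin\theta_k.$$

For the first term, we use

$$\frac{\sin\theta_k-\sin\theta}{x-x_k}=\cot\frac{\theta+\theta_k}2,\qquad\sum_k\frac{T_m(x)}{x-x_k}=T_m'(x)=\frac{m\sin m\theta}{\sin\theta}.$$

They show that this term is $q_P(x)\{\sin m\theta+T_m(x)\ell_m(x)/\pi\}$. For the second term, the midpoint rule gives

$$\frac\pi m\sum_kq_P[x,x_k]\sin\theta_k=\int_{-1}^1q_P[x,t]\,dt+O(\|P\|m^{-2}).$$

Substituting in (21) and comparing with (5) proves the lemma. □

*Proof of Lemma A.3.* We have $Q_0=0$, $Q_m=1$ and $Q_{m-j}(-x)=1-Q_j(x)$. We may thus assume $1\le j\le m/2$. Put

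$$\tau=\tau_j,\qquad d=|\theta-\tau|,\qquad R=R_m(\cos\theta,\cos\tau),\qquad\kappa=1-\cos(\theta-\tau).$$

The polynomial $Q_j(x)(1-Q_j(x))(1-x\cos\tau)$ has degree less than $2m$ and vanishes at every node. By (F1), its integral with respect to $\theta$ is zero. Subtracting this integral from $\gamma_{m,j}\sin\tau=\int_0^\pi Q_j(1-Q_j)\sin\theta\sin\tau\,d\theta$ gives

$$\gamma_{m,j}\sin\tau=\int_0^\pi\big(R^2-\operatorname{sgn}(\theta-\tau)R\big)\kappa\,d\theta.\tag{22}$$

We replace $R$ in (22) by

$$R_0=\frac{(-1)^{j-1}\sin\tau\cos m\theta}{2m(\cos\theta-\cos\tau)}.$$

We have $|R|+|R_0|\le C/(md)$ and $\kappa\le d^2/2$. So the region $d<h$ contributes $O(m^{-3})$, both before and after the replacement. By (19), the error on the remaining region is at most

$$Cm^{-3}\int_h^\pi u^{-1}\min(1,\tau/u)\,du\le Cm^{-3}\log(2j).$$

Now put

$$a(\theta)=\frac1{\sin^2((\theta+\tau)/2)},\qquad b(\theta)=\frac{|\sin((\theta-\tau)/2)|}{\sin((\theta+\tau)/2)}.$$

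Then

$$R_0^2\kappa=\frac{\sin^2\tau}{16m^2}(1+\cos2m\theta)a(\theta),\qquad\operatorname{sgn}(\theta-\tau)R_0\kappa=\frac{(-1)^j\sin\tau}{2m}b(\theta)\cos m\theta.$$

We have $\int_0^\pi a\,d\theta=4/\sin\tau$. The function $a$ is bounded by $C\tau^{-2}$ and has at most two monotone pieces. One integration by parts gives $\int_0^\pi a\cos2m\theta\,d\theta=O(m^{-1}\tau^{-2})$.

The function $b$ is continuous, and $b'=\frac12\operatorname{sgn}(\theta-\tau)a\sin\tau$ has supremum and total variation $O(\tau^{-1})$. Since $\sin m\theta$ vanishes at $0$ and $\pi$, two integrations by parts give $\int_0^\pi b\cos m\theta\,d\theta=O(m^{-2}\tau^{-1})$.

Both oscillating terms thus contribute $O(m^{-3})$, and

$$\gamma_{m,j}\sin\tau=\frac{\sin\tau}{4m^2}+O(m^{-3}\log(2j)).$$

We conclude by using $\sin\tau\ge2j/m$. □

*Proof of Lemma A.4.* For large $m$, the nodes near $0$ are more than $1/m$ apart. The bumps in $g_m$ then have disjoint supports, which lie in $[1/m,2m^{-1/2}]$. Also, $-h/2\le y_m\le0$ and $|T_m(y_m)|=1$. So $g_m(y_m)=0$ and, by (14),

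$$|\mathcal I_mg_m(y_m)|=\frac{m^{-s}}m\sum_{2/m\le x_k\le m^{-1/2}}\frac{\sin\theta_k}{x_k-y_m}\sim\frac{m^{-s}\log m}{2\pi}.$$

Choose $\delta>0$ and a $C^\infty$ distribution function $F_0$ on $(-1,1)$ with $F_0(0)=1/2$ and $F_0'\ge B\|\chi'\|$ on $[0,\delta]$. Choose large $m_1<m_2<\cdots$ in $\mathcal M$ such that the intervals $[1/m_i,2m_i^{-1/2}]$ are disjoint and lie in $(0,\delta)$. For signs $\xi_i=\pm1$, put

$$F=F_0+B\sum_i\xi_ig_{m_i}.\tag{23}$$

Write $s=r+\alpha$ as in Definition 2.1. All the bumps have disjoint supports and their $C^r$ norms tend to zero, so the series converges in $C^r$. Their $r$th derivatives have a common Hölder constant of order $\alpha$, and at most two bumps contribute to any increment. Hence $F\in\mathcal H^s$. Since $s\ge1$, we have $\|g_m'\|\le\|\chi'\|$, so $F$ is nondecreasing. It is therefore a distribution function, with $F(0)=1/2$.

Take the signs independent and symmetric. Reversing $\xi_i$ changes $\lambda_{m_i}(F)$ by $2B|\lambda_{m_i}(g_{m_i})|$ in absolute value. So the event $|\lambda_{m_i}(F)|\ge B|\lambda_{m_i}(g_{m_i})|$ has probability at least $1/2$. (The functionals used below are continuous, so these events are measurable; we need the lemma only for continuous $\lambda_m$, and it is to be read with this restriction.) By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$. □

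### A.1 Proof of Proposition 3.1

*Bias.* Let $F$ be continuous, with modulus of continuity $\omega$. By (15), (18) and a dyadic decomposition in $|t-x|$,

$$|A_m(x)-F(x)|\le\int|R_m(x,t)|\,dF(t)\le C\sum_{i\ge0}2^{-i}\omega(2^i/m).\tag{24}$$

If $s\le1$, then $\omega(u)\le\min(1,cu^s)$ and the last sum is $O(\rho_s(m))$. If $s>1$, we apply (F2). This proves (6).

It follows that $A_m(1-A_m)=\sigma^2+O(\rho_s(m))$. By (17), it remains to study $D_mF$.

*Variance for $s\le1$.* As $R_m$ is bounded, (16) and (24) give $\|D_mF\|=O(\rho_s(m))$.

*A reduction for $1<s\le3$.* Fix $x$. Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $r\in\{1,2\}$, where $s=r+\alpha$, and let $G=F-P$. Then $|G'(t)|\le C|t-x|^{s-1}$.

The derivatives of $G$ of orders $0,\ldots,r$ vanish at $x$. Hence $\varepsilon G\in\mathcal H^s$ and $d(\varepsilon G)=\varepsilon\,dG$. Both $\|\varepsilon G\|_s$ and $\|P\|$ are bounded uniformly in $x$. Applying (15) and (F2) to $\varepsilon G$ gives $\int\varepsilon R_m\,dG=O(m^{-s}\log m)$. By (16) and Lemma A.2, uniformly in $x$,

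$$D_mF(x)=\frac{V_mP(x)}{4m^2}-\int_{-1}^1R_m(x,t)^2G'(t)\,dt+O(m^{-s}\log m).\tag{25}$$

*Variance for $1<s\le2$.* We have $V_mP=O(\log m)$. By (18), the integral in (25) is bounded in absolute value by

$$C\int_0^\pi\frac{u^{s-1}}{(1+mu)^2}\,du=O(m^{-s}\log m).$$

This proves (7) for $s\le2$. The case $s>2$ follows from $\mathcal H^s\subset\mathcal H^2$.

*Proof of ii).* Write $t=\cos\tau$ and $u=|\tau-\theta|$. If $u>2h$, then (19) and (20) give

$$R_m(x,t)=\pm\frac{T_m(x)\psi(\tau)}{2m}+O((mu)^{-2}).$$

For every $u>0$, both $R_m(x,t)$ and $\psi(\tau)/m$ are $O((mu)^{-1})$. Therefore

$$\Big|R_m(x,t)^2-\frac{T_m(x)^2(1-t^2)}{4m^2(t-x)^2}\Big|\le\frac C{(mu)^2}\min\Big(1,\frac1{mu}\Big).$$

Since $2<s\le3$, the integral of this error against $|G'(t)|dt$ is at most

$$Cm^{-s}\int_0^{m\pi}v^{s-3}\min(1,v^{-1})\,dv=O(m^{-s}\log m).$$

The function $(1-t^2)G'(t)$ vanishes at $\pm1$ and is $o(|t-x|)$ at $x$. Its derivative $q_G$ is $O(|t-x|^{s-2})$, so $q_G(x)=0$. Integrating by parts on each side of $x$, we obtain

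$$T_m(x)^2\int_{-1}^1\frac{(1-t^2)G'(t)}{(t-x)^2}\,dt=T_m(x)^2\int_{-1}^1\frac{q_G(t)}{t-x}\,dt=-V_mG(x).$$

As $V_mP+V_mG=V_mF$, (25) becomes $D_mF(x)=V_mF(x)/(4m^2)+O(m^{-s}\log m)$. This proves (8).

*Proof of iii) for the bias.* We prove a stronger statement, which is needed later. For every $s>0$, every $B>0$ and every infinite set $\mathcal M$, some distribution function $F\in\mathcal H^s$ satisfies

$$\|A_m-F\|\ge B\rho_s(m)\quad\text{for infinitely many }m\in\mathcal M.\tag{26}$$

For $s\ge1$, apply Lemma A.4 with $\lambda_m(g)=(\mathcal I_mg-g)(y_m)$ and with $7B$ in place of $B$.

For $s<1$, take $F(t)=\min(1,ct_+^s)$ with $c>1$. The function $F(t)+F(-t)$ differs from $c|t|^s$ by a Lipschitz function. By (F2),

$$2\|A_m-F\|\ge cE_m(|t|^s)-O(m^{-1}).$$

By (F4), (26) holds when $c$ is large.

For the last assertion of iii), take $s=2$ and $\mathcal M$ the even integers. Multiply each $g_{m_i}$ in (23) by $(\log m_i)^{-1/2}$. The series now converges in $C^2$. The same choice of signs by randomization gives $m^2|A_m(0)-F(0)|\ge c\sqrt{\log m}$ infinitely often, with $c>0$.

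*Proof of iii) for the variance.* For $s>2$, the uniform law at $x=1$ is an example, by (8) and Section 4.1.

Let $1\le s\le2$ and let $m$ be even. By (15), (16) and (18),

$$D_mg_m(0)=\mathcal I_mg_m(0)+O(\|g_m'\|/m)=\mathcal I_mg_m(0)+O(m^{-s}).$$

Lemma A.4, with $\lambda_m(g)=D_mg(0)$, gives $F\in\mathcal H^s$ such that $F(0)=1/2$ and $|D_mF(0)|\ge\rho_s(m)$ infinitely often. For this $F$, we have $A_m(0)(1-A_m(0))=\sigma^2(0)+O(\rho_s(m)^2)$, and (17) gives the claim.

Let $s<1$. Take again $F(t)=\min(1,ct_+^s)$, and let $m$ be even and large. By symmetry, $K_m(0,t)=1/2$ on $\Gamma_{m/2}$. Hence

$$n\,Var(\widetilde F_{n,m}(0))\ge\frac c4\sin^s(h/2)-A_m(0)^2.$$

Since $A_m(0)^2=O(m^{-2s})$ and $\sigma^2(0)=0$, the claim follows. □

### A.2 Proof of Proposition 3.2

Let $j_m(t)$ be the index of the cell that contains $t$. By (16) and Fubini's theorem,

$$4m^2\int_{-1}^1D_mF(x)\,dx=\int4m^2\gamma_{m,j_m(t)}\,dF(t).$$

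For $|t|<1$, both $j_m(t)$ and $m-j_m(t)$ tend to infinity. By Lemma A.3, the integrand is uniformly bounded and tends to 1. Dominated convergence and (17) give (9).

The two bounds on $\int(A_m-F)^2dx$ follow from (F2) and (F3). Moreover,

$$A_m(1-A_m)-\sigma^2=(A_m-F)(1-2F)-(A_m-F)^2.$$

Under $(\mathcal A_1)$, the integral of this function is $o(m^{-2})$, by the Cauchy-Schwarz inequality. Since $MISE(\widehat F_n)=n^{-1}\int\sigma^2dx$, we obtain (10). □

### A.3 Proof of Proposition 3.3

For an integer $p\ge0$ and $\delta>0$, put

$$H_{n,p}=\sup\sum_{i\ge2^p}\frac{|\mathbb G_n(I_i)|}i,\qquad\Omega_n(\delta)=\sup_{|a-b|\le\delta}|\mathbb G_n(a)-\mathbb G_n(b)|.$$

The first supremum is over finite sequences of disjoint, possibly empty, intervals $I_i=(a_i,b_i]$. By right-continuity, rational endpoints suffice.

*A deterministic bound.* Fix $m$ and $x$, and cut the cell containing $x$ at $x$. This gives intervals of length at most $h$, on each of which $R_m(x,\cdot)$ is constant. Order them by the distance $|\theta-\tau_j|$ of their cell. At most $2d/h+2$ of them have distance at most $d$. So (18) gives $|R_m|\le C/i$ on the $i$th interval. By (15), for every $p$,

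$$\|\mathcal I_m\mathbb G_n-\mathbb G_n\|\le C\big\{(2^p-1)\Omega_n(\pi/m)+H_{n,p}\big\}.\tag{27}$$

Note that $\mathcal I_m\mathbb G_n=\sqrt n(\widetilde F_{n,m}-A_m)$ and that $H_{n,p}$ does not depend on $m$.

*The mean of $H_{n,p}$.* Let $\mathcal U_k$ be the class of unions of at most $2^k$ intervals with rational endpoints. Its Vapnik-Chervonenkis dimension is $2^{k+1}$. Split each block $2^k\le i<2^{k+1}$ according to the sign of $\mathbb G_n(I_i)$. By (F6),

$$\mathbb EH_{n,p}\le\sum_{k\ge p}2^{1-k}\,\mathbb E\sup_{U\in\mathcal U_k}|\mathbb G_n(U)|\le C2^{-p/2}.\tag{28}$$

*The deviations of $H_{n,p}$.* We can write

$$Y_n:=\sqrt nH_{n,p}=\sup_\varphi\sum_{l=1}^n\big(\varphi(X_l)-\mathbb E\varphi(X_l)\big),$$

where $\varphi$ ranges over the functions $\sum_{i\ge2^p}\pm i^{-1}\mathbb 1_{I_i}$. These functions satisfy $|\varphi|\le2^{-p}$, so (F7) applies with $c=2^{1-p}$. Also, $(Y_n)$ is a submartingale, being a countable supremum of martingales. Apply Doob's inequality to $e^{\lambda Y_l}$ and optimize over $\lambda>0$. For $z\ge0$, this gives

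$$\mathbb P\Big(\max_{l\le n}Y_l>\sqrt n\,(C2^{-p/2}+2^{-p}z)\Big)\le e^{-z^2/2}.\tag{29}$$

Since $\|\mathbb G_n\|\le H_{n,0}$, (27) and (29) with $p=0$ prove (11).

*Proof of ii).* Take $n=2^k$ and $z=2\sqrt{\log\log n}$ in (29). The Borel-Cantelli lemma yields

$$\limsup_{n\to\infty}\frac{H_{n,p}}{\sqrt{\log\log n}}\le3\cdot2^{-p}\quad\text{a.s.}\tag{30}$$

By (27),

$$\sqrt n\,\Delta_n\le C\{2^p\Omega_n(\pi/M_n)+H_{n,p}\}.$$

By (F5), $\Omega_n(\pi/M_n)$ tends to zero in probability and is almost surely $o(\sqrt{\log\log n})$. Let $n\to\infty$ and then $p\to\infty$. The first part of (12) follows from (28) and Markov's inequality. The second part follows from (30).

Finally, (24) and dominated convergence show that $\|A_m-F\|\to0$. Hence

$$\sup_{m\ge M_n}\|\widetilde F_{n,m}-F\|\le\Delta_n+\|\widehat F_n-F\|+\sup_{m\ge M_n}\|A_m-F\|\to0\quad\text{a.s.}\qquad\square$$

### A.4 Proof of Proposition 3.4

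Part i) follows from (12) and (F5). If $u_n\rho_s(m_n)\to0$, then i) and (6) give (13) with equality.

Otherwise, there are $\delta>0$ and an infinite set $\mathcal N$ on which $u_n\rho_s(m_n)\ge\delta$. The set $\mathcal M=\{m_n:n\in\mathcal N\}$ is infinite. Applying (26) with $B=3/\delta$, we obtain $F\in\mathcal H^s$ such that $u_n\|A_{m_n}-F\|\ge3$ infinitely often. By i),

$$\limsup_{n\to\infty}u_n\|\widetilde F_{n,m_n}-F\|\ge2\quad\text{a.s.},$$

so (13) fails. □

### A.5 Proof of Proposition 3.5

The first assertion follows from (12) and (F5). Put $\beta_n=\sqrt n(A_{m_n}-F)$. If $\|\beta_n\|\to0$, we may center at $F$.

Conversely, suppose that both centerings give the limit $\mathbb B\circ F$. The deterministic sequence $(\beta_n)$ is then a difference of two tight sequences, so it is relatively compact in $C[-1,1]$. If $\beta$ is a limit point, then $\mathbb B\circ F+\beta$ and $\mathbb B\circ F$ have the same law. Taking means gives $\beta=0$. Hence $\|\beta_n\|\to0$.

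The last assertion follows from (6) and (26), as in Section A.4, with $\sqrt n$ in place of $u_n$. □
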